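# Limits of Acceleration by Memory in Dynamic Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic thresholding algorithm with memory (DTAM) solves sparse linear inverse problems. It forms a discounted sum of past gradients, with forgetting factor $\beta$, and selects the fewest entries that carry a fraction $\gamma\in(0,1)$ of a generalized mean. Its known error bound requires $\beta<1/4$ and deteriorates as $\beta$ grows. We study the best contraction factor $\varrho_*$ that can be guaranteed, with constants independent of the sparsity level, when the restricted isometry constant is sufficiently small.

For selection in the Euclidean norm we prove that $\varrho_*^2=1-\gamma^2(1-\beta^2)$, so memory always hurts in the worst case. For selection in the $\ell$-norm with $1\le\ell<2$, short memory helps: in an explicit range of $\beta$, $\varrho_*^2$ is the larger root of a heavy-ball characteristic polynomial. A family of staircase signals limits this gain. As $\gamma\to0$, the best forgetting factor multiplies the convergence exponent by a factor tending to exactly $2/\ell$. For smooth generalized means with equal weights, including log-sum-exp, the limit is $2$, and it is attained precisely when $1-\beta\sim3\gamma$.

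## 1. Introduction

A sparse linear inverse problem asks for a $k$-sparse or compressible vector $x\in\mathbb R^n$ from measurements
$$y=Ax+\nu,$$
where $A\in\mathbb R^{m\times n}$, $m<n$, and $\nu$ is noise. Thresholding methods alternate between choosing a support and fitting the data on it. Examples are hard thresholding pursuit [2], relaxed optimal $k$-thresholding [3, 4] and its partial gradient version [5]. Related greedy methods bring in a fixed number [6] or a data-dependent number [7] of indices per iteration.

Sun, Zhao, Zhou and Huang [1] combined several of these ideas in DTAM. The search direction is a sum of all past gradients, discounted by $\beta\in[0,1)$. A generalized mean function $f$ and a parameter $\gamma$ determine how many of its entries are used.

Let $S$ index the $k$ largest magnitudes of $x$, and let $\nu'=y-Ax_S$. Under the restricted isometry property, Theorem 3.5 of [1] gives
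$$\|x^p-x_S\|_2\le\varrho^p\|x_S\|_2+C\|\nu'\|_2 .$$
As the restricted isometry constant (RIC) tends to zero, the factor $\varrho$ tends to
$$\tilde\varrho+\beta+\frac{\beta}{\tilde\varrho+\beta},\qquad \tilde\varrho=\sqrt{1-g^2}. \tag{1.1}$$
Here $g=\gamma$ when $f$ is the Euclidean norm, and $g\le\gamma/\sqrt k$ for the smooth means of [1].

The quantity (1.1) increases with $\beta$ and can be below one only if $\beta<1/4$. The experiments in [1], however, use $\beta=0.4$. Remark 3.6 of [1] also suggests choosing $f$ to make $\varrho$ small. It is therefore natural to ask how small the contraction factor can be, and whether memory ever reduces it.

We study these questions through the optimal factor $\varrho_*(\gamma,\beta)$ of Definition 2.3. It allows the RIC to be as small as we wish, but requires all constants to be independent of $k$, $m$ and $n$. For $0<\gamma<1$ we prove the following.

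(i) If $f=\|\cdot\|_2$, then $\varrho_*=\sqrt{1-\gamma^2(1-\beta^2)}$ for every $\beta\in[0,1)$. For this rule, (1.1) is sharp only at $\beta=0$.

(ii) If $f=\|\cdot\|_\ell$ with $1\le\ell<2$, then $\varrho_*(\gamma,0)^2=1-\gamma^\ell$. In an explicit range that contains all small $\beta>0$, we find $\varrho_*$ exactly, and it is strictly below its memoryless value.

(iii) For the same norms,
$$\lim_{\gamma\to0}\ \sup_{0\le\beta<1}\frac{\ln\varrho_*(\gamma,\beta)}{\ln\varrho_*(\gamma,0)}=\frac2\ell .$$
This also holds, with $\ell=1$, for smooth means with equal weights. For these means and small $\gamma$, memory can asymptotically double the worst-case convergence exponent, and no choice of $\beta$ does better.

The closest earlier work is [1], from which we also take the discounted error sum $Q_p$ used below. We know of no previous lower bound for DTAM. Recovery guarantees for other thresholding methods with momentum or accumulated gradients appear in [8–11]; those methods do not use a generalized mean to set the number of indices. The Euclidean rule is Dörfler's marking criterion [12]. The polynomial that appears in (ii) is that of Polyak's heavy-ball method [13], although here it governs the mass of the entries that are still missing from the support.

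Section 2 states the algorithm and defines $\varrho_*$. Section 3 proves an error bound, and Section 4 constructs the examples. Section 5 combines them, and Section 6 concludes.

## 2. Preliminaries and algorithm

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. The vector $v_J$ agrees with $v$ on $J$ and vanishes on the complement $\overline J$. The set $\mathcal L_q(v)$ indexes $q$ largest magnitudes of $v$. We put $\mathcal H_q(v)=v_{\mathcal L_q(v)}$ and $\|v\|_{(k)}=\|\mathcal H_k(v)\|$. The symbol $\circ$ denotes the entrywise product.

### 2.1 Basic inequalities

The RIC $\delta_s$ of $A$ is the least $\delta\ge0$ such that $(1-\delta)\|v\|^2\le\|Av\|^2\le(1+\delta)\|v\|^2$ for all $s$-sparse $v$.

**Lemma 2.1** ([2]; see also [1, Lemma 2.2]). *If $|J\cup\operatorname{supp}(v)|\le s$, then $\|((A^TA-I)v)_J\|\le\delta_s\|v\|$. If $|J|\le s$, then $\|(A^T\nu)_J\|\le\sqrt{1+\delta_s}\,\|\nu\|$.*

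Fix $\ell\in[1,2]$. The *mass* of $v$ on $J$ is $\sum_{i\in J}|v_i|^\ell$. For $\tau>0$,
$$|t|\le\tau\ \Rightarrow\ |t|^\ell\ge\tau^{\ell-2}t^2,\qquad |t|\ge\tau\ \Rightarrow\ |t|^\ell\le\tau^{\ell-2}t^2. \tag{2.1}$$

### 2.2 Generalized mean functions

We consider two kinds of selection rule $f:[0,1]^k\to\mathbb R$.

A *norm rule* is $f(z)=\|z\|_\ell$ with $1\le\ell\le2$; compare [1, Remark 3.10]. For a norm rule we set $c=0$.

A *smooth mean* is
$$f(z)=\Psi^{-1}\Big(\sum_{i=1}^k\phi(z_i)\Big)-\Psi^{-1}(k\phi(0)).$$
Here $\Psi$ and $\phi$ are convex $C^2$ functions with positive derivatives that do not depend on $k$, and $f$ is required to be convex. This covers the three families in [1, Example 2.6] with unit weights and a common $\phi$. The experiments of [1] use $\Psi=\phi=\exp$.

For a smooth mean we set $\ell=1$ and $c=\max_{[0,1]}\phi''/(2\phi'(0))$. With $f_0=\partial_1f(0)>0$,
$$\|z\|_1\le f(z)/f_0\le\|z\|_1+c\|z\|^2 . \tag{2.2}$$
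The first inequality follows from convexity of $f$. The second follows from concavity of $\Psi^{-1}$ and Taylor's formula for $\phi$.

Throughout the paper,
$$a=\gamma^\ell,\qquad b=\beta^\ell,\qquad \omega=\frac2\ell-1 .$$

### 2.3 Algorithm

**DTAM** [1]. Fix $\gamma\in(0,1)$ and $\beta\in[0,1)$. Start from $x^0=0$ and $S^0=\emptyset$, and repeat the following steps.

**S1.** Let $\hat r^p=A^T(y-Ax^p)$ and $r^p=\sum_{j=0}^p\beta^{p-j}\hat r^j$. Let $z\in[0,1]^k$ list the magnitudes of $r^p$ on $\Omega_k^p=\mathcal L_k(r^p)$, divided by $\|r^p\|_{(k)}$. Take the least $q$ with $f(\mathcal H_q(z))\ge\gamma f(z)$. Set $\Omega^p=\mathcal L_q(r^p)$ and $u^p=x^p+(r^p)_{\Omega^p}$.

**S2.** Let $V^p=\operatorname{supp}(x^p)\cup\Omega^p$. If $|V^p|\le k$, set $S^{p+1}=V^p$. Otherwise set $S^{p+1}=\mathcal L_k(u^p\circ w^p)$, where $w^p$ solves
$$\min\Big\{\|y-A(u^p\circ w)\|^2:\ \operatorname{supp}(w)\subseteq V^p,\ \sum_iw_i=k,\ 0\le w_i\le1\Big\}. \tag{2.3}$$

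**S3.** Let $x^{p+1}$ minimize $\|y-Av\|$ subject to $\operatorname{supp}(v)\subseteq S^{p+1}$.

Ties may be broken arbitrarily, subject to $\Omega^p\subseteq\Omega_k^p$ and $S^{p+1}\subseteq V^p$. If $r^p=0$, we take $\Omega^p=\emptyset$. Otherwise the selected entries are nonzero, and the rule, together with (2.2), gives
$$\sum_{i\in\Omega^p}|r_i^p|^\ell\Big(1+\frac{c|r_i^p|}{\|r^p\|_{(k)}}\Big)\ \ge\ a\sum_{i\in\Omega_k^p}|r_i^p|^\ell . \tag{2.4}$$

For our rules, this yields a version of [1, Lemma 3.1] that does not depend on $k$.

**Lemma 2.2.** *We have $\|(r^p)_{\Omega^p}\|^2\ge\dfrac{a}{1+c\sqrt a}\,\|r^p\|_{(k)}^2$.*

**Proof.** Assume $r^p\ne0$. Let $E=\|\mathcal H_q(z)\|^2$, and let $\tau\le\sqrt E$ be the smallest selected entry of $z$. Recall that $\ell=1$ whenever $c>0$. By (2.1) and (2.4),
$$(1-a)E+c\tau E\ge a(1-E).$$
Hence $E(1+c\sqrt E)\ge a$. Either $E\ge a$, or $E(1+c\sqrt a)\ge a$. ∎

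### 2.4 The optimal contraction factor

**Definition 2.3.** A number $\varrho\in(0,1)$ is *attainable* if there are $\delta>0$ and $C<\infty$, depending only on the rule, $\gamma$, $\beta$ and $\varrho$, with the following property. For all dimensions, all $k$, all $A$ with $\delta_{3k}\le\delta$, and all $x$ and $\nu$, every run of DTAM satisfies
$$\|x^p-x_S\|\le C\varrho^p\|x_S\|+C\|\nu'\|\qquad(p\ge0), \tag{2.5}$$
where $S=\mathcal L_k(x)$ and $\nu'=y-Ax_S$. We denote the infimum of the attainable numbers by $\varrho_*=\varrho_*(\gamma,\beta)$.

Our bounds use the functions
$$\lambda(s)=1-(1-b)s,\qquad \psi(s)=\frac{bs}{\lambda(s)},\qquad h(s)=s-\psi(s)=\frac{(1-b)s(1-s)}{\lambda(s)}$$
on $[0,1]$, with $\psi=0$ when $b=0$. Since $\psi'=b/\lambda^2$, the function $\psi$ is nondecreasing, $h$ is concave, and $h'\le1-b$. For $b>0$ and $\alpha>0$, define
$$\Phi_\alpha(s)=\lambda(s)\,b^{\,\omega(1-h(s)/\alpha)_+}. \tag{2.6}$$

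Finally, define $U\in(0,1)$ by
$$U^2=\begin{cases}1-\dfrac a{1+c\sqrt a},&\beta=0,\\[3mm] \displaystyle\max_{a/(1+c)\le s\le1}\Phi_{\tilde a}(s),&\beta>0,\end{cases}\qquad\text{where}\quad \tilde a=\frac{a}{1+c\min\{1,\sqrt{\beta^{-2}-1}\}} . \tag{2.7}$$
For norm rules, $\tilde a=a$. In all cases $U\ge\beta$, because $\Phi_\alpha(1)=\beta^2$.

## 3. Error bound of DTAM

This section proves that $\varrho_*\le U$. We first show that step S2 discards little of the signal. We then analyze a model in which nothing is discarded, and transfer the result to DTAM.

In this section we write $x$ for $x_S$, so that $y=Ax+\nu'$, and we assume $\delta:=\delta_{3k}\le1/2$. Put
$$e^p=x-x^p,\qquad M_p=S\setminus S^p,\qquad Q_p=\sum_{j=0}^p\beta^{p-j}\|e^j\|,\qquad \eta_p=\delta Q_p+\frac{2\|\nu'\|}{1-\beta},$$
and
$$\bar r^p=\sum_{j=0}^p\beta^{p-j}x_{M_j}.$$
Each entry $\bar r_i^p$ equals $x_i$ times a number in $[0,1/(1-\beta)]$. That number is at least one if $i\in M_p$.

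**Lemma 3.1.** *Let $\zeta^p=r^p-\bar r^p$. Then $\|\zeta^p\|_{(k)}\le\eta_p$, $\|(e^p)_{S^p}\|\le\eta_p$ and $\|\bar r^p\|\le Q_p$. Moreover,*
$$\|x_{M_p}\|\le\|e^p\|\le\|x_{M_p}\|+\delta\|e^p\|+2\|\nu'\|. \tag{3.1}$$

**Proof.** Write $\hat r^p=e^p+\xi^p$, where $\xi^p=(A^TA-I)e^p+A^T\nu'$. Lemma 2.1 gives $\|\xi^p\|_{(k)}\le\delta\|e^p\|+2\|\nu'\|$. By S3, $\hat r^p$ vanishes on $S^p$. Therefore
$$e^p=x_{M_p}-(\xi^p)_{S^p},\qquad \hat r^p=x_{M_p}+(\xi^p)_{\overline{S^p}} .$$
All claims follow from these identities and the triangle inequality. ∎

Let $B_p=(S\cap(S^p\cup\Omega^p))\setminus S^{p+1}$ be the set of correct indices discarded at step $p$. Then
$$M_{p+1}=(M_p\setminus\Omega^p)\cup B_p. \tag{3.2}$$

**Lemma 3.2.** *We have $\|x_{B_p}\|\le11\eta_p$.*

**Proof.** We omit the index $p$ from $u$, $w$, $V$, $\Omega$ and $\eta$. Write $u=\bar u+\Delta$, where
$$\bar u=x_{S^p}+(\bar r^p)_\Omega,\qquad \Delta=-(e^p)_{S^p}+(\zeta^p)_\Omega .$$
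Then $\|\Delta\|\le2\eta$. Since $\bar u$ is supported on $S$, also $\|u_{V\setminus S}\|\le2\eta$.

For $i\in B_p$, the entry $\bar u_i$ is $x_i$ times a number that is at least one. If $i\in B_p\setminus V$, then $u_i=0$, so $|x_i|\le|\Delta_i|$. This settles the case $|V|\le k$, in which $B_p\cap V=\emptyset$.

Suppose that $|V|>k$. Put $z=u\circ w$ and $L=B_p\cap V$. The set $S^{p+1}\setminus S$ has at least $|L|$ elements, and $S^{p+1}=\mathcal L_k(z)$. Hence
$$\|z_L\|\le\|z_{S^{p+1}\setminus S}\|\le2\eta. \tag{3.3}$$

Let $\hat w$ be the indicator of a $k$-subset of $V$ containing $S\cap V$. It is feasible for (2.3), and
$$\|u\circ\hat w-x\|\le\|u-x\|\le2Q_p+\eta .$$
Comparing objective values gives $\sqrt{1-\delta}\,\|z-x\|\le\sqrt{1+\delta}\,(2Q_p+\eta)+2\|\nu'\|$. Since $\delta\le1/2$, it follows that
$$\delta\|z-x\|+2\|\nu'\|\le5\eta. \tag{3.4}$$

We now move weight from $V\setminus S$ to $L$. For $i\in L$, let $z_i'$ be the point closest to $x_i$ on the segment between $z_i$ and $u_i$. Write $z_i'=u_iw_i'$ with $w_i\le w_i'\le1$. The total increase of weight is at most
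$$\sum_{i\in S\cap V}(1-w_i)=|S\cap V|-k+\sum_{i\in V\setminus S}w_i\le\sum_{i\in V\setminus S}w_i .$$
We can therefore lower the weights on $V\setminus S$ by the same total. Leaving the other weights unchanged, we obtain a feasible $w'$.

Let $d=u\circ(w'-w)$. On $L$, the projection property gives $(z_i-x_i)d_i\le-d_i^2$. On $V\setminus S$, we have $(z_i-x_i)d_i\le0$ and $|d_i|\le|u_i|$. Optimality of $w$, Lemma 2.1 and (3.4) yield
$$0\le\langle A^T(Az-y),d\rangle\le-\|d_L\|^2+5\eta\,(\|d_L\|+2\eta).$$
Thus $\|d_L\|\le7\eta$.

Finally, we claim that $|x_i|\le|z_i'|+|\Delta_i|$ on $L$. By symmetry assume $x_i>0$, so that $\bar u_i\ge x_i$.

- If $u_i\ge x_i$, then $z_i'\ge x_i$.
- If $0\le u_i<x_i$, then $z_i'=u_i\ge x_i-|\Delta_i|$.
- If $u_i<0$, then $|\Delta_i|\ge x_i$.

This proves the claim. With (3.3), we obtain $\|x_{B_p}\|\le\|z_L\|+\|d_L\|+\|\Delta\|\le11\eta$. ∎

By (3.1), (3.2) and Lemma 3.2, there is a constant $C_1$, depending only on $\beta$, such that
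$$Q_{p+1}\le C_1(Q_p+\|\nu'\|). \tag{3.5}$$

We next define the model. Let $\beta>0$ and $\epsilon>0$. An *$\epsilon$-process of length $P$* consists of positive vectors $v^0,\dots,v^P$ on a finite set $I$ and subsets $\mathcal M_p,\Theta_p\subseteq I$. For $p<P$, they evolve by
$$\mathcal M_{p+1}=\mathcal M_p\setminus\Theta_p,\qquad v_i^{p+1}=\begin{cases}v_i^p,&i\in\mathcal M_{p+1},\\ \beta v_i^p,&i\notin\mathcal M_{p+1}.\end{cases} \tag{3.6}$$
Put $\tau_p=\min_{i\in\Theta_p}v_i^p$ and $W_p=\sum_{i\in I}(v_i^p)^\ell$. For $p<P$, we require
$$v_i^p\le(1+\epsilon)\tau_p\quad(i\notin\Theta_p),\qquad\quad \sum_{i\in\Theta_p}(v_i^p)^\ell\Big(1+\frac{cv_i^p}{\|v^p\|}\Big)\ge(a-\epsilon)W_p . \tag{3.7}$$

Entries that were selected earlier can slow this process by being selected again. They decay at rate $\beta$, however, so repeated selection forces the threshold $\tau_p$ down, and the threshold bounds every missing entry. The next lemma quantifies this trade-off.

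**Lemma 3.3.** *Let $\beta>0$ and $\varrho_1>U$. There are $\epsilon\in(0,a)$ and $C_2$ such that every $\epsilon$-process, of any length $P\ge1$ and on any $I$, satisfies*
$$\|(v^P)_{\mathcal M_P}\|\le C_2\varrho_1^P\|v^0\|.$$

**Proof.** Take $\epsilon$ so small that $\epsilon<a_0:=(a-\epsilon)/(1+c)$. By (3.7), the mass of $v^p$ on $\Theta_p$ is at least $a_0W_p$. Constants below may depend on $\epsilon$, but not on $P$ or the process.

*Part I. Evolution of the mass.* Let $s_pW_p$ be the mass of $v^p$ on $I\setminus\mathcal M_{p+1}$. Then $s_p\in[a_0,1]$ and $W_{p+1}=\lambda(s_p)W_p$. Let $\bar s$ be the average of $s_0,\dots,s_{P-1}$. The arithmetic–geometric mean inequality gives
$$W_P\le\lambda(\bar s)^PW_0. \tag{3.8}$$
If $\ell=2$, then $U^2=\lambda(a)$, and (3.8) proves the lemma for small $\epsilon$. Assume from now on that $\ell<2$.

Say that $i$ *enters at time $p$* if $i\in\mathcal M_p\cap\Theta_p$. Let $\pi_pW_p$ be the mass of $v^p$ on these indices. For $p\ge1$, the mass of $v^p$ on $I\setminus\mathcal M_p$ is $bs_{p-1}W_{p-1}=\psi(s_{p-1})W_p$. Thus $\pi_p=s_p-\psi(s_{p-1})$. Concavity of $h$ gives
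$$\sum_{p=1}^{P-1}\pi_p\le1+\sum_{p=0}^{P-1}h(s_p)\le1+Ph(\bar s). \tag{3.9}$$

*Part II. Evolution of the threshold.* Rescale by
$$\hat v^p=\beta^{-p}v^p,\qquad\hat\tau_p=\beta^{-p}\tau_p,\qquad\hat W_p=b^{-p}W_p,$$
and put $\theta=(1+\epsilon)/\beta$. The sequence $\hat W_p$ is nondecreasing. If $i\notin\mathcal M_1$, then $\hat v_i^p=v_i^0$ for all $p$. If $i$ enters at time $p\ge1$, then $\hat v_i$ is constant from time $p$ on. Since $i\notin\Theta_{p-1}$, this constant is at most $\theta\hat\tau_{p-1}$.

Define $\Lambda$ by $\epsilon\Lambda^{2-\ell}W_0=\|v^0\|^2$. By (2.1), the entries of $v^0$ exceeding $\Lambda$ have mass at most $\epsilon W_0$. In particular, $\tau_0\le\Lambda$.

For $j\ge0$, let $p_j$ be the first $p<P$ with $\hat\tau_p>\Lambda\theta^j$. Let $J$ be the largest $j$ for which $p_j$ exists, with $J=0$ if there is none. Then
$$\tau_{P-1}\le\beta^{P-1}\Lambda\theta^{J+1}. \tag{3.10}$$

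Fix $1\le j\le J$ and consider the indices in $\Theta_{p_j}$. Those outside $\mathcal M_1$ satisfy $v_i^0>\Lambda$, so their rescaled mass is at most $\epsilon W_0\le\epsilon\hat W_{p_j}$. Let $F_j$ be the set of the others. It is nonempty because $\epsilon<a_0$.

An index that enters at a time $p\in[1,p_{j-1}]$ has rescaled value at most $\theta\hat\tau_{p-1}\le\Lambda\theta^j$, so it is not in $F_j$. Hence all indices in $F_j$ enter during $(p_{j-1},p_j]$, and their rescaled values lie in $(\Lambda\theta^j,\Lambda\theta^{j+1}]$. In particular, $p_{j-1}<p_j$ and $J\le P$.

The sets $F_1,\dots,F_j$ are nonempty and disjoint. Therefore $\|\hat v^{p_j}\|^2\ge\Lambda^2(\theta^2+\dots+\theta^{2j})$. For $i\in F_j$, this implies
$$\frac{v_i^{p_j}}{\|v^{p_j}\|}\le\chi_j:=\min\Big\{1,\ \frac{\theta^{j+1}}{(\theta^2+\dots+\theta^{2j})^{1/2}}\Big\}.$$
The numbers $\chi_j$ decrease to $\chi=\min\{1,\sqrt{\theta^2-1}\}$. Choose $j_0$ with $\chi_{j_0}\le\chi+\epsilon$.

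For $j>j_0$, (3.7) shows that the rescaled mass on $F_j$ is at least $a_\epsilon\hat W_{p_j}$, where
$$a_\epsilon=\frac{a-(2+c)\epsilon}{1+c(\chi+\epsilon)} .$$
That mass is also at most $\sum_{p_{j-1}<p\le p_j}\pi_p\hat W_p$. Since $\hat W_p$ is nondecreasing, we obtain $\sum_{p_{j-1}<p\le p_j}\pi_p\ge a_\epsilon$.

Summing over $j$ and using (3.9) gives $(J-j_0)a_\epsilon\le1+Ph(\bar s)$. Together with $J\le P$, this yields
$$P-J\ge P\,(1-h(\bar s)/a_\epsilon)_+-j_0-1/a_\epsilon . \tag{3.11}$$

*Part III. Conclusion.* The entries of $v^P$ on $\mathcal M_P$ are at most $(1+\epsilon)\tau_{P-1}$. Use (2.1), (3.8), (3.10), (3.11) and the identity $\beta^{2-\ell}=b^\omega$. We get
$$\|(v^P)_{\mathcal M_P}\|^2\le((1+\epsilon)\tau_{P-1})^{2-\ell}W_P\le C\Big[(1+\epsilon)^{2-\ell}\max_{a_0\le s\le1}\Phi_{a_\epsilon}(s)\Big]^P\|v^0\|^2 .$$
As $\epsilon\to0$, we have $a_\epsilon\to\tilde a$ and $a_0\to a/(1+c)$. The bracket therefore tends to $U^2<\varrho_1^2$. ∎

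To transfer this bound, fix the rule, $\gamma$ and $\beta$. A *vanishing sequence* is a sequence of runs of DTAM, each with a marked time $p$, such that $Q_p=1$, $\delta\to0$ and $\|\nu'\|\to0$. The dimensions, the sparsity level, the data and $p$ may all vary along the sequence. By (3.5), $\eta_{p+t}=o(1)$ for every fixed $t\ge0$.

**Lemma 3.4.** *Let $\beta>0$ and $U<\varrho_1<1$. There is $C_3$ such that, for every fixed $t\ge0$ and every vanishing sequence,*
$$\limsup\|e^{p+t}\|\le C_3\varrho_1^t .$$

**Proof.** Take $\epsilon$ and $C_2$ from Lemma 3.3. Choose $\epsilon_1\in(0,1/4)$ and an integer $t_0$ such that
$$\Big(\frac{1+\epsilon_1}{1-2\epsilon_1}\Big)^3\le1+\epsilon,\qquad\beta^{t_0}\le\epsilon_1 .$$
By (3.1), (3.2) and Lemma 3.2,
$$\|e^{p+t}\|=\|x_{M_{p+t}}\|+o(1)\le1+o(1).$$
This covers $t\le t_0$. For $t>t_0$, put $p'=p+t_0$ and $P=t-t_0$. Pass to a subsequence on which $\|e^{p+t}\|$ tends to its upper limit. We may assume that this limit is positive.

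*Step 1: removing discarded indices.* Let $S'=S\setminus(B_p\cup\dots\cup B_{p+t-1})$. By Lemma 3.2, $\|x_{S\setminus S'}\|=o(1)$. On $S'$, define $\mathcal M_j=M_{p'+j}\cap S'$, $\Theta_j=\Omega^{p'+j}\cap S'$, and
$$v_i^0=\begin{cases}|x_i|/(1-\beta),&i\in\mathcal M_0,\\ |\bar r_i^{p'}|,&i\notin\mathcal M_0.\end{cases}$$
By (3.2), $\mathcal M_{j+1}=\mathcal M_j\setminus\Theta_j$. Define $v^1,\dots,v^P$ by (3.6).

Every index in $\mathcal M_0$ has been missing since time $p$. Consequently,
$$(1-\epsilon_1)v_i^j\le|\bar r_i^{p'+j}|\le v_i^j\qquad(i\in S',\ 0\le j\le P).$$
Also, $v_i^0\le|x_i|/(1-\beta)$ on $S'\cap M_p$, and $v_i^0\le|\bar r_i^p|$ on $S'\setminus M_p$. Hence $\|v^0\|\le2/(1-\beta)$.

*Step 2: removing strongly perturbed indices.* Let
$$I=\{i\in S':\ v_i^0>0\ \text{ and }\ |\zeta_i^{p'+j}|\le\epsilon_1v_i^j\ \text{ for }0\le j<P\}.$$
For $i\in S'\setminus I$, we have $v_i^0\le\beta^{-P}\epsilon_1^{-1}\max_{j<P}|\zeta_i^{p'+j}|$. Since $|S|=k$, Lemma 3.1 gives $\|(v^0)_{S'\setminus I}\|=o(1)$. It follows that $\|x_{M_{p+t}\cap I}\|=\|e^{p+t}\|+o(1)$.

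Fix $j<P$, and write $r=r^{p'+j}$ and $\Omega=\Omega^{p'+j}$. The estimates above give
$$\|r_{\overline I}\|_{(k)}=o(1),\qquad(1-2\epsilon_1)v_i^j\le|r_i|\le(1+\epsilon_1)v_i^j\quad(i\in I). \tag{3.12}$$

*Step 3: the selection rule on $I$.* The indices in $M_{p+t}\cap I$ are not selected, and they satisfy $|r_i|\ge|x_i|/2$. So, far enough along the sequence, $r\ne0$ and $\tau:=\min_{i\in\Omega}|r_i|>0$. By (2.1),
$$\sum_{i\in I}|r_i|^\ell\ge\tfrac14\tau^{\ell-2}\|x_{M_{p+t}\cap I}\|^2,\qquad\sum_{i\in\Omega\setminus I}|r_i|^\ell\le\tau^{\ell-2}\|r_{\overline I}\|_{(k)}^2 .$$
The ratio of the second sum to the first is therefore $o(1)$, whatever the size of $\tau$. Since $|I|\le k$, (2.4) implies
$$\sum_{i\in\Omega\cap I}|r_i|^\ell\Big(1+\frac{c|r_i|}{\|r_I\|}\Big)\ge(a-o(1))\sum_{i\in I}|r_i|^\ell .$$

By (3.12), replacing $|r_i|$ by $v_i^j$ in this inequality costs a factor of at most $1+\epsilon$. Since $a/(1+\epsilon)>a-\epsilon$, the second condition in (3.7) eventually holds. The first follows from (3.12), because $\Omega$ indexes the largest entries of $r$.

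Thus the restriction to $I$ is eventually an $\epsilon$-process. Lemma 3.3 gives
$$\|x_{M_{p+t}\cap I}\|=(1-\beta)\|(v^P)_{\mathcal M_P\cap I}\|\le2C_2\varrho_1^{t-t_0}.$$
Take $C_3=\max\{1,2C_2\}\,\varrho_1^{-t_0}$. ∎

**Theorem 3.5.** *For every norm rule or smooth mean, every $\gamma\in(0,1)$ and every $\beta\in[0,1)$, we have $\varrho_*\le U$.*

**Proof.** Fix $\varrho\in(U,1)$. We first find $P$ such that $\limsup Q_{p+P}<\varrho^P$ along every vanishing sequence.

**Case 1: $\beta>0$.** Choose $\varrho_1\in(U,\varrho)$. Since $\beta\le U<\varrho_1$, Lemma 3.4 gives
$$\limsup Q_{p+P}\le\beta^P+C_3\sum_{t=1}^P\beta^{P-t}\varrho_1^t\le(1+C_3P)\varrho_1^P .$$
This is less than $\varrho^P$ for large $P$.

**Case 2: $\beta=0$.** Here $\bar r^p=x_{M_p}$ and $\|x_{M_p}\|=1+o(1)$. Lemmas 2.2 and 3.1 give $\|x_{M_p\cap\Omega^p}\|^2\ge1-U^2-o(1)$. By (3.1), (3.2) and Lemma 3.2, $Q_{p+1}\le U+o(1)$. So $P=1$ suffices.

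In both cases there is $\eta\in(0,1/2]$ such that $Q_{p+P}\le\varrho^PQ_p$ whenever $\delta\le\eta$ and $\|\nu'\|<\eta Q_p$. Indeed, DTAM is invariant under positive scaling of the data, so counterexamples with $\eta\to0$ could be normalized to form a vanishing sequence.

If instead $\|\nu'\|\ge\eta Q_p$, then (3.5) gives $Q_{p+P}\le C\|\nu'\|$. Hence, for $\delta\le\eta$ and all $p$,
$$Q_{p+P}\le\varrho^PQ_p+C\|\nu'\| .$$
Iterate this from $Q_0=\|x\|$, and use (3.5) between multiples of $P$. Since $\|e^p\|\le Q_p$, we obtain (2.5). ∎

## 4. Lower bounds

The examples in this section are noiseless, and their matrices have arbitrarily small RIC. The signal is a staircase. It is nearly flat until the entries already found make up too large a share of the search direction. It then drops by a factor close to $\beta$, so that most of the next selection can be spent on those old entries.

**Theorem 4.1.** *Consider a norm rule or a smooth mean, and let $\bar s\in[a,1)$.*

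(i) *If $h(\bar s)\ge a$, then $\varrho_*^2\ge\lambda(\bar s)$.*

(ii) *If $\beta>0$, then $\varrho_*^2\ge\lambda(\bar s)\,b^\omega$.*

(iii) *If $\beta>0$, then $\varrho_*^2\ge e^{-2\omega(1/b-1)^2}\,\Phi_a(\bar s)$.*

**Proof.** *Part I. The schedule.* Put $\sigma_p=1+\beta+\dots+\beta^p$ and $\mu_p=(\sigma_{p+1}/\sigma_p)^\ell$. Then $\mu_p\ge1$ and $\mu_p\to1$.

Start with $W_0=1$ and $s_0=X_0=a$, and call step $0$ *flat*. Given $s_p$ and $W_p$, let
$$\lambda_p=bs_p+\mu_p(1-s_p),\qquad W_{p+1}=\lambda_pW_p,\qquad s'_{p+1}=a+bs_p/\lambda_p .$$

- If $s'_{p+1}\le\bar s$, step $p+1$ is *flat*. Set $s_{p+1}=s'_{p+1}$ and $X_{p+1}=aW_{p+1}$.
- Otherwise step $p+1$ is a *drop*. Set $s_{p+1}=s'_{p+1}-ab/\lambda_p$ and $X_{p+1}=aW_{p+1}-abW_p$.

If $a\le s_p\le\bar s$, then $\lambda_p\ge\lambda(s_p)\ge\lambda(\bar s)>b$. At a drop, $s_{p+1}=a+b(s_p-a)/\lambda_p$ then lies in $[a,s_p]$. By induction,
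$$a\le s_p\le\bar s,\qquad X_p>0,\qquad W_p\ge\lambda(\bar s)^p. \tag{4.1}$$

Both kinds of step satisfy $s_{p+1}W_{p+1}=bs_pW_p+X_{p+1}$. With $R_p=(1-s_p)W_p/\sigma_p^\ell$, it follows that
$$s_pW_p=\sum_{j=0}^pb^{p-j}X_j,\qquad R_p=R_{p+1}+X_{p+1}/\sigma_{p+1}^\ell . \tag{4.2}$$

*Part II. The instance.* Fix $P$, and choose $\vartheta\in(0,1)$ with $\vartheta^{P+1}>\max\{\beta,1/2\}$. Define strictly decreasing heights by $d_0=1$,
$$d_j=\begin{cases}\vartheta d_{j-1},&\text{if step $j$ is flat},\\ \vartheta\beta(\sigma_{j-1}/\sigma_j)\,d_{j-1},&\text{if step $j$ is a drop},\end{cases}\qquad(1\le j\le P),$$
and $d_{P+1}=\vartheta d_P$.

Let $T$ be large. The signal $x$ consists of $P+2$ blocks, and every entry of block $j$ equals $d_j$. Block $j\le P$ has $\lceil TX_j/(\sigma_jd_j)^\ell\rceil$ entries. Block $P+1$ has $\lceil TR_P/d_{P+1}^\ell\rceil$ entries. Let $k$ be the total number of entries, and place them in $S=\{1,\dots,k\}$. By (4.2), $\|x\|_\ell^\ell=T+O(1)$ as $T\to\infty$.

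Given $\delta>0$, choose an underdetermined matrix $A'$ with $\delta_{3k}(A')\le\delta$. Suitably scaled Gaussian matrices provide such an $A'$ [14, Chapter 9]. Set $A=\operatorname{diag}(I_k,A')$ and $\nu=0$. Then $\delta_{3k}(A)\le\delta$.

For these data, all gradients are supported on $S$. Hence $S^{p+1}=S^p\cup\Omega^p\subseteq S$ and $x^p=x_{S^p}$. If $i$ has not been selected before time $p$, then $r_i^p=\sigma_px_i$. If it was first selected at time $j<p$, then $r_i^p=\beta^{p-j}\sigma_jx_i$.

*Part III. The trajectory.* We claim that, as $T\to\infty$, the indices first selected at time $p\le P$ form block $p$, up to $o(T)$ indices.

Suppose first that each block $j<p$ was first selected exactly at time $j$. Up to $O(1)$, the mass of $r^p$ is $Tb^{p-j}X_j$ on block $j\le p$, and $T(1-s_p)W_p$ on the later blocks together. By (4.2), the total mass is $TW_p+O(1)$.

Let $j_0\le p$ be the latest flat step. Telescoping shows that blocks $j_0,\dots,p$ have total mass $aTW_p+O(1)$. We check that their entries are strictly larger than all others.

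The later blocks are smaller than block $p$, because the heights decrease. If $\beta=0$, all steps are flat and $r^p$ vanishes on the earlier blocks. If $\beta>0$, the entries on block $j\le p$ equal $\beta^pg_j$, where $g_j=\beta^{-j}\sigma_jd_j$. At a drop, $g_j=\vartheta g_{j-1}$. At a flat step, $g_j\ge\vartheta g_{j-1}/\beta$. Therefore
$$g_j\ge g_p\quad(j_0\le j\le p),\qquad\quad g_p\ge\vartheta^Pg_j/\beta>g_j\quad(j<j_0),$$
as required.

We now prove the claim by induction on $p$. The entries of $r^p$ take values in a finite set that does not depend on $T$. Thus the $o(T)$ exceptional indices from earlier times change all masses by $o(T)$.

The selected set has mass $aTW_p+o(T)$. For norm rules, this follows from minimality of $q$. For smooth means, it follows from minimality and (2.2), since $c\|r^p\|=O(\sqrt T)$.

The set $\{i:r_i^p\ge\sigma_pd_p\}$ also has mass $aTW_p+o(T)$, and it agrees with blocks $j_0,\dots,p$ up to $o(T)$ indices. This set and the selected set are nested, and their entries are bounded away from zero. They therefore differ by $o(T)$ indices, which proves the claim.

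Let $H_P$ be the number of drops among steps $1,\dots,P$. By the claim,
$$\|x^{P+1}-x\|^2=Td_{P+1}^{2-\ell}R_P+o(T),\qquad\|x\|^2\le T+O(1).$$
With the convention $0^0=1$, the construction and (4.1) give
$$d_{P+1}\ge\tfrac12(1-\beta)\beta^{H_P},\qquad R_P\ge(1-\bar s)(1-\beta)^\ell\lambda(\bar s)^P .$$
Hence, for $T$ large enough,
$$\|x^{P+1}-x\|^2\ge\tfrac14(1-\bar s)(1-\beta)^2\,\lambda(\bar s)^P\,b^{\omega H_P}\,\|x\|^2 . \tag{4.3}$$
Such an instance exists for every $P$ and every $\delta>0$. We compare (4.3) with (2.5) as $P\to\infty$.

*Part IV. Counting the drops.* If $h(\bar s)\ge a$, then $s'_{p+1}\le a+\psi(s_p)\le a+\psi(\bar s)\le\bar s$ for all $p$. So $H_P=0$, which proves (i). The bound $H_P\le P$ proves (ii).

For (iii), put $\varphi=(1-h(\bar s)/a)_+\in[0,1]$ and $\hat s_p=\max\{s_p,\bar s-a\}$. Since $h'\le1-b$ and $0\le\bar s-\hat s_p\le a$,
$$s'_{p+1}\le a+\psi(\hat s_p)=\hat s_p+a-h(\hat s_p)\le\hat s_p+a(\varphi+1-b).$$
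At a flat step, it follows that $\hat s_{p+1}\le\hat s_p+a(\varphi+1-b)$. At a drop, we have $s_{p+1}>\bar s-a$ and $\lambda_p\le\mu_p$, so
$$\hat s_{p+1}\le\hat s_p+a(\varphi+1-b)-ab/\mu_p .$$

The sequence $\hat s_p$ is bounded and $\mu_p\to1$. Summing over $p$ gives
$$\limsup_{P\to\infty}\frac{H_P}P\le\frac{\varphi+1-b}b\le\varphi+2\Big(\frac1b-1\Big).$$
Now (iii) follows from (4.3) and $\ln(1/b)\le1/b-1$. ∎

**Remark 4.2.** The restriction $\ell\le2$ is necessary. The description of the trajectory in Part III remains valid for $f=\|\cdot\|_\ell$ with $\ell>2$, and for any $d_{P+1}\in(0,d_P)$. As $d_{P+1}\to0$, the last block then carries almost all of $\|x\|^2$. So for every $P$, the relative error after $P+1$ iterations can be arbitrarily close to one, and no $\varrho<1$ is attainable.

## 5. Sharp contraction factors

We first identify cases in which the two bounds coincide. Put
$$D=(1+b-a(1-b))^2-4b,\qquad\lambda_+=\frac{1+b-a(1-b)+\sqrt D}2 .$$
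When $D\ge0$, $\lambda_+$ is the larger root of
$$\lambda^2-(1+b-a(1-b))\lambda+b=0. \tag{5.1}$$
This is the characteristic equation of the heavy-ball method on a quadratic of unit curvature, with step $a(1-b)$ and momentum $b$.

**Theorem 5.1.** *Let $f=\|\cdot\|_\ell$ with $1\le\ell\le2$, and let $\gamma\in(0,1)$.*

(i) *If $\beta=0$, then $\varrho_*^2=1-\gamma^\ell$.*

(ii) *If $\ell=2$, then $\varrho_*^2=1-\gamma^2(1-\beta^2)$ for every $\beta\in[0,1)$.*

(iii) *Let $\ell<2$ and $\beta>0$, and suppose that*
$$D\ge0,\qquad\omega\sqrt D\,\ln(1/b)\ge a(1-b). \tag{5.2}$$
*Then $\varrho_*^2=\lambda_+<1-\gamma^\ell$. Condition (5.2) holds for all sufficiently small $\beta>0$.*

(iv) *For every $\beta\in(0,1)$, we have $e^{-\omega(1/b-1)^2}\,U\le\varrho_*\le U$.*

**Proof.** For $\beta=0$ we have $h(a)=a$, so (i) follows from Theorems 3.5 and 4.1(i).

For $\beta>0$, we have $U^2=\max_{[a,1]}\Phi_a$. Thus (iv) follows from Theorems 3.5 and 4.1(iii) and the continuity of $\Phi_a$. If $\ell=2$, then $\omega=0$ and $U^2=\lambda(a)$. This proves (ii).

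For (iii), the substitution $\lambda=\lambda(s)$ turns $h(s)=a$ into
$$(1-\lambda)(\lambda-b)=a(1-b)\lambda, \tag{5.3}$$
which is (5.1). Both roots are positive, so by (5.3) they lie in $(b,1)$. The smallest solution $s_1$ of $h(s)=a$ therefore satisfies $\lambda(s_1)=\lambda_+$ and $a=h(s_1)\le s_1<1$. Theorem 4.1(i) gives $\varrho_*^2\ge\lambda_+$.

For $s\ge s_1$, we have $\Phi_a(s)\le\lambda(s)\le\lambda_+$. On $[0,s_1]$, the function
$$\ln\Phi_a(s)=\ln\lambda(s)-\omega\ln(1/b)\,(1-h(s)/a)$$
is concave. Since $h'(s_1)=1-b/\lambda_+^2=\sqrt D/\lambda_+$, its left derivative at $s_1$ is
$$\frac{\omega\sqrt D\ln(1/b)-a(1-b)}{a\lambda_+}\ge0 .$$
Hence $U^2=\lambda_+$, and Theorem 3.5 gives equality.

By (5.3), $1-\lambda_+=a(1-b)\lambda_+/(\lambda_+-b)>a$. Finally, $D\to(1-a)^2$ and $\ln(1/b)\to\infty$ as $\beta\to0$, so (5.2) holds for small $\beta$. ∎

We now determine the largest possible gain for small $\gamma$. For $\omega>0$, let $t_c=2+\sqrt{4+\omega^{-2}}$ and
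$$\kappa(t)=\begin{cases}\omega t,&0<t\le1/\omega,\\[1mm] \omega t-\dfrac{(\omega t-1)^2}{4\omega},&1/\omega\le t\le t_c,\\[3mm] \dfrac{t-\sqrt{t^2-4t}}2,&t\ge t_c .\end{cases}$$
This function is continuous. It increases strictly up to $t=2+1/\omega$, where its value is $1+\omega=2/\ell$, and then decreases strictly to the limit $1$.

**Theorem 5.2.** *Fix a norm rule with $1\le\ell<2$, or a smooth mean, for which $\ell=1$. Put $t=(1-\beta^\ell)/\gamma^\ell$.*

(i) *There is $C$ such that, for all sufficiently small $\gamma$ and all $\beta\in[0,1)$,*
$$-\ln\varrho_*^2\le a\,\kappa(t)+Ca^2 .$$

(ii) *If $\gamma\to0$ and $t\to t_\infty\in(0,\infty)$, then $-a^{-1}\ln\varrho_*^2\to\kappa(t_\infty)$.*

(iii) *We have*
$$\lim_{\gamma\to0}\ \sup_{0\le\beta<1}\frac{\ln\varrho_*(\gamma,\beta)}{\ln\varrho_*(\gamma,0)}=\frac2\ell .$$
*A choice $\beta=\beta(\gamma)$ attains this limit if and only if*
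$$\frac{1-\beta^\ell}{\gamma^\ell}\longrightarrow\frac{4-\ell}{2-\ell}.$$

**Proof.** *Part I. A scalar minimization.* Define
$$G_t(s)=ts+\omega t\,(1-ts(1-s))_+=\max\{ts,\ \omega t-t(\omega t-1)s+\omega t^2s^2\}.$$
We show that $\min_{[0,1]}G_t=\kappa(t)$.

The quadratic in the maximum is minimized over $[0,1]$ at $s^\circ=(\omega t-1)_+/(2\omega t)$. A direct calculation shows that $ts^\circ(1-s^\circ)\le1$ exactly when $t\le t_c$. In that case $\min G_t$ is the minimum of the quadratic, which is $\kappa(t)$.

If $t>t_c$, let $s_t=(1-\sqrt{1-4/t})/2$ be the smaller solution of $ts(1-s)=1$. Then $s_t<s^\circ$, so $G_t$ decreases on $[0,s_t]$. Also $G_t(s)\ge ts$ everywhere. Hence $\min G_t=ts_t=\kappa(t)$.

*Part II. Bounded $t$.* Let $t$ range over a bounded set, so that $b=1-ta$. Uniformly in $t$ and $s\in[0,1]$,
$$-\ln\lambda(s)=ats+O(a^2),\qquad\ln(1/b)=at+O(a^2),\qquad h(s)/a=ts(1-s)+O(a).$$
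Thus $-\ln\Phi_a(s)=aG_t(s)+O(a^2)$.

The functions $G_t$ are uniformly Lipschitz, so restricting to $s\ge a$ changes their minimum by $O(a)$. Moreover, $(1/b-1)^2=O(a^2)$. Theorem 4.1(iii) therefore proves (i) for bounded $t$.

In this regime $\beta\to1$, so $\tilde a/a\to1$. The same expansions give $-a^{-1}\ln U^2=\kappa(t)+o(1)$. Together with Theorem 3.5, this proves (ii).

*Part III. Large $t$.* For $t>t_c$, we have $s_t\ge h(s_t)\ge(1-b)s_t(1-s_t)=a$. Theorem 4.1(i) gives
$$\varrho_*^2\ge\lambda(s_t)=1-a\kappa(t).$$
Since $\kappa\le2$, this completes the proof of (i).

*Part IV. The best forgetting factor.* By Theorems 3.5 and 4.1(i),
$$1-a\le\varrho_*(\gamma,0)^2\le1-\frac a{1+c\sqrt a}.$$
So $-\ln\varrho_*(\gamma,0)^2\sim a$. By (i), the ratio in (iii) is at most $\kappa(t)+o(1)$, uniformly in $\beta$. By (ii), it tends to $2/\ell$ when $t\to2+1/\omega=(4-\ell)/(2-\ell)$. Outside any neighbourhood of that point, $\kappa$ is bounded away from $2/\ell$. This proves (iii). ∎

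**Remark 5.3.** Take $f=\|\cdot\|_1$ and $\gamma=0.1$. Theorem 5.1 gives the first four values below, rounded to three decimals. Theorem 4.1(ii) with $\bar s=a$ gives the last.

| $\beta$ | $0$ | $0.2$ | $0.4$ | $0.6$ | $0.95$ |
|---|---|---|---|---|---|
| $\varrho_*^2$ | $0.900$ | $0.897$ | $0.891$ | $0.872$ | $\ge0.945$ |

The default setting in [1] is log-sum-exp with $\gamma=0.1$ and $\beta=0.4$. It lies outside the range of [1, Theorem 3.5]. For this setting, Theorems 3.5 and 4.1(i) give $0.943<\varrho_*<1$.

**Remark 5.4.** All comparisons above keep $f$ and $\gamma$ fixed. One can also improve the memoryless factor by increasing $\gamma$, but this admits more indices per iteration. For a norm rule, $q\le\lceil\gamma^\ell k\rceil$ regardless of $\beta$. The gain from memory therefore comes with no increase in this bound on $q$, or in the resulting bound on the dimension of (2.3).

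## 6. Conclusions

We have determined the optimal contraction factor of DTAM exactly for the Euclidean rule, and for the $\ell$-norm rules with $1\le\ell<2$ and short memory. Memory worsens the factor in the first case and improves it in the second. As $\gamma\to0$, the best possible gain in the convergence exponent is $2/\ell$ for these norm rules. It is $2$ for smooth means with equal weights, and it is then attained precisely when $1-\beta\sim3\gamma$.

These results concern bounds that are uniform in the sparsity level, and the examples use a sparsity level that grows with the number of iterations. The upper bound requires a sufficiently small RIC, which our proof does not quantify. At fixed $\gamma$, the exact factor remains open for smooth means, and for $\ell<2$ with $\beta>0$ outside the range (5.2).
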